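\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{result}[Thm]{Result}
\newtheorem{cond}[Thm]{Condition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Op}{\mathcal{O}_{\prec}}
\allowdisplaybreaks

\title[A short proof of the CLT for correlated matrices]{A short proof of the CLT for LES of correlated non-Hermitian random matrices}
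\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let two $n\times n$ random matrices be filled with i.i.d.\ pairs of centered entries of variance $1/n$ with all moments finite, each matrix being real or having $\E x_{ab}^2=0$. We prove that their linear eigenvalue statistics (LES) are jointly asymptotically Gaussian for compactly supported $H^2$ test functions. This is the theorem of Jana and Rani, with a weaker smoothness assumption and with a necessary correction to its covariance formula. The proof starts from the local law for one resolvent and the Tao--Vu bound on the least singular value. It uses neither Dyson Brownian motion, nor Green function comparison, nor the CLT for one matrix. The microscopic range in Girko's formula is removed by an integration by parts along a flow that rotates the phases of the singular vectors.
\end{abstract}

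\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper concerns the joint fluctuations of the spectra of two non-Hermitian random matrices that are correlated entry by entry. For one matrix, Gaussian fluctuations were found by Rider and Silverstein \cite{RS} for analytic test functions, and by Rider and Vir\'ag \cite{RV} for the complex Ginibre ensemble. Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES1,CES2} reached general i.i.d.\ entries and $H^{2+\delta}$ test functions. Joint limit theorems are known along the Ornstein--Uhlenbeck flow, by Bourgade, Cipolloni and Huang \cite{BCH}, and for principal minors \cite{CEK1}. The theorem for a general correlated pair was put forward by Jana and Rani \cite[Theorem 3.2]{JR}.

Let us recall where the difficulty lies. If $X$ has i.i.d.\ centered entries of variance $1/n$, its eigenvalues $\sigma_1,\dots,\sigma_n$ fill the unit disc uniformly, by the \emph{circular law} \cite{Gir,TV1}. The \emph{linear eigenvalue statistic} of a test function $f$ is given by Girko's formula
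\begin{equation}\label{eq:girko}
\sum_{i=1}^n f(\sigma_i)=\frac1{4\pi}\int_\C\Delta f(z)\,\Phi_z(0)\,\dd^2z,\qquad
\Phi_z(\eta):=\log\det\big((X-z)^*(X-z)+\eta^2\big).
\end{equation}
Local laws describe $\Phi_z(\eta)$ for $\eta\gg1/n$, but $\Phi_z(0)$ also feels the individual singular values of size $1/n$. In \cite{CES1,CES2} these are shown to decorrelate in $z$ by coupling Dyson Brownian motions and then removing the added Gaussian component by comparison. That step is imported in \cite{JR}. It is shortened in \cite{BCH}, but remains dynamical there and in the recent work \cite{CEK2}.

Here it is replaced by an algebraic identity. The Hamiltonian flow of $\Phi_z(\eta)$ fixes the singular values of $X-z$ and rotates the relative phases of its left and right singular vectors. As a result, the microscopic part of the gradient of $\Phi_z$ is exactly a Poisson bracket; see \eqref{eq:key}. A resampling formula expresses variances through derivatives, and one integration by parts shows that the bracket is negligible. This reduces the problem to a fixed $\eta>0$, where the characteristic function satisfies the Gaussian differential equation. Real and complex matrices are treated together.

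The main result is Theorem \ref{thm:main}. Its cross covariance differs from the one printed in \cite{JR}, which fails already for two equal matrices; see (C) in Section \ref{sec:main}. The two random matrix results used without proof are Results \ref{res:ll} and \ref{res:tv}. Each concerns one matrix at one point $z$. All estimates involving two matrices or two points are proved below.

Several tools are borrowed. Splitting \eqref{eq:girko} into ranges of $\eta$, and controlling overlaps of singular vectors by a two-resolvent law, are ideas of \cite{CES1}. For one matrix, much sharper laws than our Proposition \ref{prop:two} appear in \cite{CES3,CEX}. Our proof of that proposition combines the cumulant expansion \cite{KKP}, recursive moment bounds \cite{HK,LS}, and a form of the reduction inequalities of \cite{CES4}. The use of resampling for normal approximation follows Chatterjee \cite{Cha}. The phase rotation is an analogue of the chiral Ward identities of physics, and microscopic loop equations are exploited in a different way in \cite{BH}. For complex matrices with $\rho=0$ and $0<\gamma\le1$, our kernel restricted to the disc is the one found in \cite{BCH}.

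Section \ref{sec:main} states the theorem and its consequences, and Section \ref{sec:red} contains the resolvent estimates. Section \ref{sec:les} reduces the theorem to a CLT at fixed $\eta$, which is proved in Section \ref{sec:fixed}.

\section{Notations}

We write $\iota=\sqrt{-1}$ and $\mathbf D$ for the open unit disc. A fixed disc $\Omega$ centered at $0$ contains the supports of the test functions. For a matrix $T$ of size $n$ or $2n$, we set $\langle T\rangle=n^{-1}\Tr T$. Its operator norm, Hilbert--Schmidt norm and transpose are $\|T\|$, $\|T\|_2$ and $T^\tp$. A \emph{block matrix} is a bounded deterministic $2n\times2n$ matrix whose four blocks are multiples of the identity. Examples are $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$ and $E_-=E_1-E_2$.

A \emph{site} is a pair $e=(a,b)\in\{1,\dots,n\}^2$, and $b'=b+n$. The Wirtinger derivatives in $x_e$ and $\bar x_e$ are $\partial_e$ and $\bar\partial_e$. Our functions are defined on all complex matrices, so these derivatives also make sense at a real matrix.

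We write $\zeta\lesssim\zeta'$ if $\zeta\le C\zeta'$. We write $\zeta\prec\zeta'$, or $\zeta=\Op(\zeta')$, if for all $\epsilon,L>0$ we have $\mathbb P(|\zeta|>n^\epsilon\zeta')\le n^{-L}$ for large $n$, uniformly in the parameters. All variables below have polynomially bounded moments. Hence such bounds may be integrated over parameters and used inside expectations, with an additive error $\mathcal O(n^{-L})$ for every $L$.

\section{Main result}\label{sec:main}

\begin{cond}\label{cond}
The pairs $(x^{(1)}_{ab},x^{(2)}_{ab})$ of entries of $X^{(1)}$ and $X^{(2)}$ are i.i.d.\ copies of $n^{-1/2}(\chi^{(1)},\chi^{(2)})$. Each $\chi^{(t)}$ has all moments finite, $\E\chi^{(t)}=0$ and $\E|\chi^{(t)}|^2=1$. Each $\chi^{(t)}$ either is real or satisfies $\E(\chi^{(t)})^2=0$.
\end{cond}

For $t,r\in\{1,2\}$ put
\[
\gamma_{tr}=\E\chi^{(t)}\overline{\chi^{(r)}},\qquad \rho_{tr}=\E\chi^{(t)}\chi^{(r)},\qquad
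\kappa_{tr}=\E|\chi^{(t)}\chi^{(r)}|^2-1-|\gamma_{tr}|^2-|\rho_{tr}|^2 .
\]
Thus $\kappa_{tr}$ is the mixed fourth cumulant, and $\gamma=\gamma_{12}$, $\rho=\rho_{12}$ are the parameters of \cite{JR}. Let $\cL_n^{(t)}(f)$ be the statistic \eqref{eq:girko} of $X^{(t)}$ minus its expectation.

For $\eta>0$, let $v=v_z(\eta)$ be the unique positive solution of the first equation below, and define $u=u_z(\eta)$ by the second:
\begin{equation}\label{eq:vu}
\frac1v=v+\eta+\frac{|z|^2}{v+\eta},\qquad u=\frac{v}{v+\eta}=\frac1{|z|^2+(v+\eta)^2}.
\end{equation}
Both lie in $(0,1]$. They extend continuously to $\eta=0$, with $v_z(0)^2=(1-|z|^2)_+$ and $u_z(0)=\min(1,|z|^{-2})$. Given $(z,w;\eta,\eta')$ and $|g|\le1$, set
\begin{equation}\label{eq:D}
\alpha=u_z(\eta)u_w(\eta')\bar zw,\qquad \beta=v_z(\eta)v_w(\eta'),\qquad
D_g(z,w;\eta,\eta')=|1-g\alpha|^2-|g|^2\beta^2,
\end{equation}
and define the kernels
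\[
K^0_{tr}=-\log D_{\gamma_{tr}}(z,w;\eta,\eta')-\log D_{\rho_{tr}}(z,\bar w;\eta,\eta'),\qquad K_{tr}=K^0_{tr}+\kappa_{tr}\beta^2 .
\]

\begin{Thm}[CLT for linear eigenvalue statistics]\label{thm:main}
Assume Condition \ref{cond}. The variables $\cL_n^{(t)}(f)$, indexed by $t\in\{1,2\}$ and compactly supported $f\in H^2(\C)$, converge in finite-dimensional distributions to a centered Gaussian family with $\overline{\cL^{(t)}(f)}=\cL^{(t)}(\bar f)$ and
\[
\E\big[\cL^{(t)}(f_1)\cL^{(r)}(f_2)\big]=C_{tr}(f_1,f_2):=\frac1{16\pi^2}\iint\Delta f_1(z)\Delta f_2(w)K_{tr}(z,w;0,0)\,\dd^2z\,\dd^2w .
\]
In particular, for $c_1,c_2\in\C$, the sum $c_1\cL_n^{(1)}(f)+c_2\cL_n^{(2)}(f)$ converges to a centered complex Gaussian $\cL(f)$ with
\[
\E|\cL(f)|^2=\sum_{t,r}c_t\bar c_rC_{tr}(f,\bar f),\qquad \E\cL(f)^2=\sum_{t,r}c_tc_rC_{tr}(f,f).
\]
\end{Thm}

The proof passes through the regularized statistic
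\[
\cL^{(t)}_{n,\eta}(f)=\frac1{4\pi}\int\Delta f(z)\big(\Phi_z^{(t)}(\eta)-\E\Phi_z^{(t)}(\eta)\big)\dd^2z .
\]
In the next two theorems Condition \ref{cond} is assumed, and the test functions are real, compactly supported and in $H^2(\C)$.

\begin{Thm}[Removal of the regularization]\label{thm:remove}
We have
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\E\big|\cL_n^{(t)}(f)-\cL_{n,\eta}^{(t)}(f)\big|^2=0 .
\]
\end{Thm}

\begin{Thm}[CLT for regularized determinants]\label{thm:fixed}
For fixed $\eta\in(0,1]$, the sum $\sum_t\cL^{(t)}_{n,\eta}(f_t)$ converges in distribution to a centered Gaussian with variance
\[
V_\eta=\frac1{16\pi^2}\sum_{t,r}\iint\Delta f_t(z)\Delta f_r(w)K_{tr}(z,w;\eta,\eta)\,\dd^2z\,\dd^2w .
\]
\end{Thm}

We record some consequences of Theorem \ref{thm:main} and compare it with \cite{JR}.
\begin{enumerate}[(A)]
\item For all $\epsilon,L>0$, the spectral radius exceeds $1+\epsilon$ with probability $\mathcal O(n^{-L})$ \cite[Theorem 2.1]{AEK2}. So the theorem extends to every bounded Borel $f$ that is $H^2$ near $\overline{\mathbf D}$, the covariance being computed after a smooth cutoff. This includes the test functions of \cite{JR}.

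\item Let $f=\sum_k a_kz^k$ near $\overline{\mathbf D}$. On the support of $\Delta f(z)\Delta\bar f(w)$ we have $\alpha=1/(z\bar w)$ and $\beta=0$. For $k\ge1$, $\int\Delta f\,z^{-k}=-4\pi ka_k$ and $\int\Delta f\,\bar z^{-k}=0$. Expanding the logarithms gives $C_{tr}(f,\bar f)=\sum_{k\ge1}k\gamma_{tr}^k|a_k|^2$.

\item For real $c_1,c_2$, the terms containing $\widehat V$ and $\kappa_4$ in \cite[(3.9)--(3.10)]{JR} agree with ours after integration in $\eta_1,\eta_2$. The two formulas therefore coincide when $\gamma=\rho=0$, as in the centrosymmetric example of \cite{JR}. The terms containing $\gamma,\rho$ need correction. Take $X^{(1)}=X^{(2)}$ complex Ginibre, and let $f$ be $z^2$ times a radial cutoff equal to $1$ near $\overline{\mathbf D}$. All cross terms in \cite[(3.10)]{JR} have angular frequency $0$ or $\pm1$, so they vanish against $\Delta f$. That formula thus gives the same variance for $(c_1,c_2)=(1,-1)$ and $(1,1)$. But the first statistic is identically zero, and the second has limiting variance $8$ by (B). The approximation \cite[(4.17)]{JR} omits the term $\cS_g$ in \eqref{eq:dyson} below.

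\item Taking $c_2=0$ reproves the convergence in distribution in \cite{CES1,CES2}. Their rates of convergence and expansions of the mean are not addressed here.
\end{enumerate}

\section{Primary reductions}\label{sec:red}

Let $X$ be one of the two matrices, $z\in\Omega$ and $Y=X-z$. Put
\[
W=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\quad Z=\begin{pmatrix}0&z\\\bar z&0\end{pmatrix},\quad H=W-Z,\quad
G(\eta)=(H-\iota\eta)^{-1}=\begin{pmatrix}\iota S'&R^*\\R&\iota S\end{pmatrix},
\]
where
\[
R=(Y^*Y+\eta^2)^{-1}Y^*,\qquad S=\eta(Y^*Y+\eta^2)^{-1},\qquad S'=\eta(YY^*+\eta^2)^{-1}.
\]
Note that $G^*=-E_-GE_-$. For $\Phi=\Phi_z(\eta)$ and $e=(a,b)$,
\begin{equation}\label{eq:der}
\partial_e\Phi=R_{ba},\qquad \partial_e^2\Phi=-R_{ba}^2,\qquad \partial_e\bar\partial_e\Phi=S'_{aa}S_{bb},\qquad \partial_\eta\Phi=\Tr\Im G .
\end{equation}
The deterministic approximation of $G$ is $M=-(Z+\iota\eta+\iota v)^{-1}=\iota v-uZ$. The resolvent identity reads
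\begin{equation}\label{eq:GM}
G=M-M(W+\iota v)G .
\end{equation}

\begin{result}[Local law]\label{res:ll}
Uniformly in $z\in\Omega$, $1/n\le\eta\le1$, indices $\mu,\nu$ and block matrices $A$,
\[
|(G-M)_{\mu\nu}|\prec(n\eta)^{-1/2},\qquad|\langle(G-M)A\rangle|\prec(n\eta)^{-1}.
\]
This is due to Alt, Erd\H{o}s and Kr\"uger \cite{AEK1,AEK2}. For this form see \cite[Theorem 3.1]{CES1} and \cite[Theorem 3.1, Remark 3.2]{CES2}.
\end{result}

\begin{result}[Least singular value]\label{res:tv}
Let $\lambda_1\le\dots\le\lambda_n$ be the singular values of $Y$. For fixed $\epsilon>0$ and large $n$, uniformly in $z\in\Omega$,
\[
\mathbb P(\lambda_1\le n^{-1-\epsilon})\le n^{-\epsilon/2}.
\]
This is \cite[Theorem 3.2]{TV2} with $A=2\epsilon/3$ and norm exponent slightly above $1/2$. The norm bound needed there, $\|X\|\prec1$, follows from $\E\Tr(XX^*)^k\le C_kn$.
\end{result}

We use two scales,
\[
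\eta_0=n^{-1-o(1)}\le 1/n\qquad\text{and}\qquad\eta_c=\ell/n,\quad \ell=n^{1/100}.
\]
The sequence $\eta_0$ is chosen after Lemma \ref{lem:sub}. For $\eta_*\in\{\eta_0,\eta_c\}$ put $N=(H^2+\eta_*^2)^{-1/4}$. By the spectral theorem,
\begin{equation}\label{eq:N}
G(\eta)=NCN\ \text{ with }\|C\|\le1\quad(\eta\ge\eta_*),\qquad N^2\lesssim1+\sum_{k\ge0:\,2^k\eta_*\le1}\Im G(2^k\eta_*).
\end{equation}
For $\eta\le1/n$ we have $\Im G(\eta)\le(n\eta)^{-1}\Im G(1/n)$. The local law therefore gives
\begin{equation}\label{eq:entry}
(N^2)_{\mu\mu}\prec1,\qquad |G_{\mu\nu}(\eta)|\prec1\quad(\eta_0\le\eta\le1).
\end{equation}
By the resolvent identity, the second bound holds simultaneously for all modifications of one entry of $X$ by at most $n^{-1/4}$. This controls all Taylor remainders below.

We also use the cumulant expansion. If a real random vector $y$ of fixed dimension has $\E|y|^p\lesssim n^{-p/2}$ for every $p$, then
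\begin{equation}\label{eq:cum}
\E[y_jU(y)]=\sum_{k=0}^L\sum_{j_1,\dots,j_k}\frac{\kappa(y_j,y_{j_1},\dots,y_{j_k})}{k!}\,\E[\partial_{j_1}\cdots\partial_{j_k}U(y)]+\mathrm{Rem},
\end{equation}
where $|\mathrm{Rem}|\lesssim\E\big[(|y|+n^{-1/2})^{L+2}\sup_{0\le\theta\le1}|\nabla^{L+1}U(\theta y)|\big]$. Indeed, the formula is exact for the Taylor polynomial of $U$ of degree $L$, and the cumulants in the $k$th term are $\mathcal O(n^{-(k+1)/2})$. We apply it to the entries at one site, with $U$ a polynomial in resolvent entries. Taking $L$ large then makes the remainder smaller than any prescribed power of $n$, and we omit it.

\subsection{Products of resolvents}
Let $(X_1,X_2)$ be any pair satisfying Condition \ref{cond} in which each matrix has the law of $X^{(1)}$ or of $X^{(2)}$. The case $X_1=X_2$ is allowed, and all bounds are uniform in the joint law. For $z_1,z_2\in\Omega$ set
\[
(X_3,z_3)=(\bar X_1,\bar z_1),\qquad (X_4,z_4)=(\bar X_2,\bar z_2).
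\]
Objects built from $(X_i,z_i)$ carry the \emph{label} $i$. Thus $G_3=G_1^\tp$ and $G_4=G_2^\tp$. A \emph{word} is a product
\[
T=A_0G_{i_0}A_1G_{i_1}\cdots A_mG_{i_m}A_{m+1}
\]
of block matrices and resolvents, each with its own $\eta\in[\eta_*,1]$. Adjoints and transposes of words are words. The \emph{junctions} of $T$ are $J_k=\|N_{i_{k-1}}A_kN_{i_k}\|_2$ for $1\le k\le m$. Its trace has the additional junction $J_0=\|N_{i_m}A_{m+1}A_0N_{i_0}\|_2$. A junction is \emph{mixed} if its two labels differ.

\begin{lemma}\label{lem:word}
Every junction is $\Op(\sqrt{n/\eta_*})$, and
\[
|T_{\mu\nu}|\prec J_1\cdots J_m,\qquad\|T\|_2\prec\sqrt{n/\eta_*}\,J_1\cdots J_m,\qquad|\Tr T|\prec J_0J_1\cdots J_m,
\]
the last bound for $m\ge1$. The bounds on $T_{\mu\nu}$ and $\Tr T$ also hold for their derivatives of any fixed order in the matrix entries.
\end{lemma}

\begin{proof}
Insert $G=NCN$ and use $\|N\mathbf e_\mu\|\prec1$, $\|N\|_2\prec\sqrt n$ and $\|N\|\le\eta_*^{-1/2}$. A derivative at $e$ replaces one $G$ by $-G\mathbf e_a\mathbf e_{b'}^\tp G$ or $-G\mathbf e_{b'}\mathbf e_a^\tp G$. It therefore produces products of entries of words which together have the original junctions.
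\end{proof}

\begin{lemma}\label{lem:D}
Let $g=|g|\omega$ with $|g|\le1$ and $|\omega|=1$. For $z,w\in\Omega$ and $\eta,\eta'\in[0,1]$,
\[
|z-\omega w|^4\lesssim D_g(z,w;\eta,\eta')\le4 .
\]
Hence $\sup_{\eta,\eta'\in[0,1]}|K^0_{tr}|\in L^2(\Omega^2)$.
\end{lemma}

\begin{proof}
Write $u',v'$ for the values at $(w,\eta')$. By \eqref{eq:vu}, the vectors $\mathbf b=(z,v+\eta)$ and $\mathbf b'=(\omega w,v'+\eta')$ in $\mathbb R^3$ have squared lengths $1/u$ and $1/u'$. Thus
\[
2(\Re(\omega\alpha)+\beta)=2uu'\,\mathbf b\cdot\mathbf b'=u+u'-uu'|\mathbf b-\mathbf b'|^2\le2-uu'|z-\omega w|^2 .
\]
Since $u,u'\gtrsim1$, we get $|1-g\alpha|-|g|\beta\ge1-|g|(\Re(\omega\alpha)+\beta)\gtrsim|z-\omega w|^2$. The square of the left side is at most $D_g$. The upper bound follows from $|\alpha|\le1$.
\end{proof}

\subsection{Local law for two resolvents}
Write $g_{ij}=n\E[(X_i)_{11}\overline{(X_j)_{11}}]=|g_{ij}|\omega_{ij}$, with $\omega_{ij}=1$ if $g_{ij}=0$. Call $(z_1,z_2)$ \emph{separated} if
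\[
|z_i-\omega_{ij}z_j|\ge\ell^{-1/80}\qquad\text{for all }i\ne j .
\]
Since $\omega_{13}=\omega_{24}=1$, the pairs that are not separated have measure $\mathcal O(\ell^{-1/80})$ in $\Omega^2$.

\begin{prop}\label{prop:two}
Let $(z_1,z_2)$ be separated and $\eta_*=\eta_c$. Every mixed junction satisfies $J^2\prec n\ell^{1/20}$. For $i\ne j$ and $\eta,\eta'\in[\eta_c,1]$,
\begin{equation}\label{eq:RR}
\langle R_i(\eta)R_j(\eta')^*\rangle=\frac{\alpha-\bar g(|\alpha|^2-\beta^2)}{D_g}+\Op(\ell^{-1/15}),
\end{equation}
where $g=g_{ij}$ and \eqref{eq:D} is evaluated at $(z_i,z_j;\eta,\eta')$.
\end{prop}

\begin{proof}
Suppose that all mixed junctions satisfy $J^2\prec n\Lambda$ for a deterministic $\Lambda\ge1$. This holds for $\Lambda=n$, since every junction is $\Op(n\ell^{-1/2})$. Let $\cS_g[T]=g\langle TE_2\rangle E_1+\bar g\langle TE_1\rangle E_2$. We claim that, for block matrices $A,B$,
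\begin{equation}\label{eq:Theta}
\Theta:=\langle G_iAG_jB\rangle-\big\langle M_i\big(A+\cS_g[G_iAG_j]\big)M_jB\big\rangle\prec\Lambda\ell^{-1/6}.
\end{equation}

Let $(\widetilde W_k)_{k\le4}$ be an independent copy of $(W_k)_{k\le4}$, and let $\widetilde\partial$ be the derivative in its direction. A direct calculation gives, for some $|g'|\le1$,
\begin{equation}\label{eq:WW}
\widetilde\E\,\widetilde W_iT\widetilde W_k=\cS_{g_{ik}}[T]+n^{-1}\big(g'E_1T^\tp E_2+\overline{g'}E_2T^\tp E_1\big).
\end{equation}
With $P=G_iAG_jBM_i$, it follows that
\begin{align*}
-\widetilde\E\langle\widetilde W_i\widetilde\partial P\rangle
&=\widetilde\E\langle\widetilde W_iG_i\widetilde W_iP\rangle+\widetilde\E\langle\widetilde W_iG_iAG_j\widetilde W_jG_jBM_i\rangle\\
&=\iota v_i\langle P\rangle+\langle\cS_g[G_iAG_j]M_jBM_i\rangle+\Op(\Lambda\ell^{-1/2}).
\end{align*}
For the $\cS$ terms we used the averaged local law and $\langle G_iAG_jB\rangle\prec\Lambda$. Each transposed term from \eqref{eq:WW} is $n^{-2}$ times the trace of a word with three labels, not all equal. At least two of its junctions are mixed, so it is $\Op(n^{-2}\cdot n\Lambda\cdot n\ell^{-1/2})$. Now \eqref{eq:GM} and the local law yield
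\[
\Theta=-\langle W_iP\rangle+\widetilde\E\langle\widetilde W_i\widetilde\partial P\rangle+\Op(\Lambda\ell^{-1/2}).
\]
Multiply by $\Xi=\Theta^{p-1}\bar\Theta^p$, and expand $\E[\langle W_iP\rangle\Xi]$ by \eqref{eq:cum} at every site.

\emph{Terms with $k=1$.} The term in which $P$ is differentiated cancels $\E[\widetilde\E\langle\widetilde W_i\widetilde\partial P\rangle\Xi]$. In the others, $2p-2$ factors $\Theta$ or $\bar\Theta$ are multiplied by $n^{-3}$ times the trace of a word with labels $i,j,h,h',h$, where $h\ne h'$. As $h$ cannot equal both $i$ and $j$, at least four junctions are mixed. The multiplier is therefore $\Op(\Lambda^2\ell^{-1/2})$.

\emph{Terms with $k\ge2$.} Suppose that $m\le k$ factors of $\Xi$ are differentiated. Together with $P$ they carry $2m+1$ mixed junctions. By Lemma \ref{lem:word}, the multiplier of the other $2p-1-m$ factors is
\[
\Op\big(n^{-1}\cdot n^{-(k+1)/2}\cdot n^2\cdot n^{-m}(n\Lambda)^{m+1/2}\big)=\Op(n^{1-k/2}\Lambda^{m+1}).
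\]
For $k\ge3$ this is $\Op((\Lambda\ell^{-1/6})^{m+1})$. For $k=2$ the summand is a product of three entries of words, in which each of the indices $a,b'$ occurs three times. One entry is therefore $T_{ab'}$ or $T_{b'a}$. Its absolute values sum over $e$ to at most $n\|T\|_2$, which gains a factor $\ell^{-1/2}$. So the same bound holds for $k=2$.

Altogether, for every $\epsilon>0$,
\[
\E|\Theta|^{2p}\lesssim n^\epsilon\sum_{m=1}^{2p}(\Lambda\ell^{-1/6})^m\,\E|\Theta|^{2p-m}.
\]
The inequalities of H\"older and Markov give \eqref{eq:Theta}.

Let $\cT$ be the $2\times2$ matrix of normalized traces of the blocks of $G_iAG_j$. Since $B$ is arbitrary,
\begin{equation}\label{eq:dyson}
\cT-M_i\cS_g[\cT]M_j=M_iAM_j+\Op(\Lambda\ell^{-1/6}).
\end{equation}
The diagonal of the left side is
\[
\begin{pmatrix}1-\bar g\bar\alpha&g\beta\\\bar g\beta&1-g\alpha\end{pmatrix}\begin{pmatrix}\cT_{11}\\\cT_{22}\end{pmatrix},
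\]
and \eqref{eq:dyson} expresses $\cT_{12},\cT_{21}$ through $\cT_{11},\cT_{22}$. The determinant is $D_g\gtrsim\ell^{-1/20}$, by Lemma \ref{lem:D}. Hence $\|\cT\|\prec\Lambda':=\ell^{1/20}(1+\Lambda\ell^{-1/6})$.

Since $\|N_iAN_j\|_2^2=\Tr(N_i^2AN_j^2A^*)$, the second part of \eqref{eq:N} shows that $\Lambda$ may be replaced by $\Lambda'$. After finitely many repetitions we may take $\Lambda=\ell^{1/20}$. Finally let $A=E_1$. Then $\cT_{22}=\langle R_iR_j^*\rangle$, and the diagonal of $M_iAM_j$ is $(-\beta,\alpha)$. Solving the system gives \eqref{eq:RR}, with error $\ell^{1/10-1/6}$.
\end{proof}

\section{Central limit theorem for linear eigenvalue statistics}\label{sec:les}

We first discard $\eta<\eta_0$. We then express variances through derivatives, and show that $\eta_0$ can be replaced by $\eta_c$ in the resulting formulas.

\begin{lemma}\label{lem:sub}
For fixed $\epsilon>0$, we have $\E\int_\Omega|\Phi_z(n^{-1-\epsilon})-\Phi_z(0)|^2\dd^2z\to0$.
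\end{lemma}

\begin{proof}
The difference is $\Upsilon=\sum_k\log(1+n^{-2-2\epsilon}\lambda_k^{-2})$. Treating $\lambda_k\ge1/n$ and $\lambda_k<1/n$ separately gives
\[
\Upsilon\le\big(n^{-2\epsilon}+\log(1+n^{-2-2\epsilon}\lambda_1^{-2})\big)\sum_k\frac{2n^{-2}}{\lambda_k^2+n^{-2}} .
\]
The last sum is $\langle\Im G(1/n)\rangle\prec1$. So $\Upsilon\prec n^{-\epsilon}$ if $\lambda_1\ge n^{-1-\epsilon/2}$, and $\Upsilon\prec1$ if $\lambda_1\ge n^{-21}$. By Result \ref{res:tv}, these two events fail with probabilities at most $n^{-\epsilon/4}$ and $n^{-10}$. In all cases
\[
\Upsilon\le n\log(1+\|Y\|^2)+2\sum_i\log_+|\sigma_i-z|^{-1},
\]
so that $\E\int_\Omega\Upsilon^4\lesssim n^5$. The Cauchy--Schwarz inequality disposes of the event $\lambda_1<n^{-21}$.
\end{proof}

By a diagonal argument, we fix $\eta_0=n^{-1-\epsilon_n}$ with $\epsilon_n\downarrow0$ so slowly that the conclusion of Lemma \ref{lem:sub} holds at $\eta_0$ for both matrices.

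\subsection{Resampling}
Write $\bX=(X^{(1)},X^{(2)})$, and let $\mathbf x_e\in\C^2$ be its entry at $e$. Form $\bX^s$ by keeping each $\mathbf x_e$ independently with probability $s$, and otherwise replacing it by a fresh copy. Let $y$ be one more independent copy of $\mathbf x_e$, and put
\[
\delta_eF(\bX)=(1-\E_y)F(\bX^{e\to y}),
\]
where $\bX^{e\to y}$ has $y$ in place of $\mathbf x_e$. Then
\begin{equation}\label{eq:cov}
\Cov(F,\tilde F)=\int_0^1\sum_e\E\big[\delta_eF(\bX)\,\delta_e\tilde F(\bX^s)\big]\dd s .
\end{equation}
To see this, give each site its own probability $s_e$. The expectation $\E[F(\bX)\tilde F(\bX^s)]$ is affine in $s_e$, and its slope is the $e$th summand.

Let $\dd_eF$ and $\dd_e^2F$ be the real differentials in $\mathbf x_e$. If $F$ is a linear combination of $\Phi_z^{(t)}(\eta)$ with $\eta\in[\eta_0,1]$, or an integral of these against a fixed $L^2(\Omega)$ function, Taylor's formula gives
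\begin{equation}\label{eq:taylor}
\delta_eF=\dd_eF[y]+\tfrac12(1-\E_y)\dd_e^2F[y,y]-\dd_e^2F[\mathbf x_e,y]+\Op(n^{-3/2}).
\end{equation}
For real functions of this kind define
\[
\Gamma_s(F,\tilde F)=\sum_e\E_y\big[\dd_eF(\bX)[y]\,\dd_e\tilde F(\bX^s)[y]\big],\qquad \cQ(F,\tilde F)=\int_0^1\E\Gamma_s(F,\tilde F)\,\dd s .
\]
When both depend only on one matrix $X^{(t)}$, define also
\[
\cR(F,\tilde F)=\frac1{n^2}\sum_e\E\Big[\partial_e^2F\,\overline{\partial_e^2\tilde F}+\partial_e\bar\partial_eF\;\partial_e\bar\partial_e\tilde F\Big].
\]

\begin{lemma}\label{lem:var}
The form $\cQ$ is symmetric and positive semidefinite. For $F$ as above depending on one matrix,
\[
\big|\Var(F)^{1/2}-\cQ(F,F)^{1/2}\big|\lesssim\cR(F,F)^{1/2}+\Op(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Given $y$, the set of kept sites and their entries, $\bX$ and $\bX^s$ are i.i.d. Therefore
\[
[\varphi,\tilde\varphi]=\int_0^1\sum_e\E\big[\varphi_e(\bX,y)\tilde\varphi_e(\bX^s,y)\big]\dd s
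\]
is a symmetric positive semidefinite form on real families $(\varphi_e)$, and $[\varphi,\varphi]\le\sum_e\E\varphi_e^2$. The families $(\delta_eF)$ and $(\dd_eF[y])$ have squared seminorms $\Var F$ and $\cQ(F,F)$. Apply the triangle inequality and \eqref{eq:taylor}. For the term containing $\mathbf x_e$, note that setting $\mathbf x_e=0$ changes $\dd_e^2F$ by $\Op(n^{-1/2})$ and makes it independent of $\mathbf x_e$.
\end{proof}

Take $(X_1,z_1)=(X^{(t)},z)$, let $X_2$ be the $r$th matrix of $\bX^s$, and let $z_2=w$. By \eqref{eq:der},
\begin{equation}\label{eq:Gamma}
\Gamma_s\big(\Phi^{(t)}_z(\eta),\Phi^{(r)}_w(\eta')\big)=2\Re\big(\gamma_{tr}\langle R_1(\eta)R_2(\eta')^*\rangle+\rho_{tr}\langle R_1(\eta)R_4(\eta')^*\rangle\big).
\end{equation}
Here $g_{12}=s\gamma_{tr}$ and $g_{14}=s\rho_{tr}$, so separation does not depend on $s\in(0,1]$. For separated $(z,w)$ and $\eta,\eta'\in[\eta_c,1]$, formula \eqref{eq:RR} turns \eqref{eq:Gamma} into
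\begin{equation}\label{eq:Gamma2}
-\partial_s\big(\log D_{s\gamma_{tr}}(z,w;\eta,\eta')+\log D_{s\rho_{tr}}(z,\bar w;\eta,\eta')\big)+\Op(\ell^{-1/15}).
\end{equation}
The main term integrates over $s\in[0,1]$ to $K^0_{tr}(z,w;\eta,\eta')$.

\subsection{The microscopic range}
For functions of $X$ define
\[
\{\Psi,U\}=\sum_e(\partial_e\Psi\,\bar\partial_eU-\bar\partial_e\Psi\,\partial_eU),\qquad
\cN\Psi=\sum_e(x_e\partial_e\Psi-\bar x_e\bar\partial_e\Psi).
\]
Let $\Phi_c=\Phi_z(\eta_c)$. By \eqref{eq:der}, the derivation $\{\Phi_c,\cdot\}$ sends $Y$ to $-R(\eta_c)^*$ and $Y^*$ to $R(\eta_c)$. It therefore annihilates $Y^*Y$, and sends $R(\eta_0)$ to $(Y^*Y+\eta_0^2)^{-1}R(\eta_c)$. This gives the key identity
\begin{equation}\label{eq:key}
R(\eta_0)-R(\eta_c)=(\eta_c^2-\eta_0^2)\,\{\Phi_c,R(\eta_0)\}.
\end{equation}
For a complex Ginibre matrix, integration by parts gives $\E\{\Psi,U\}=n\E[U\cN\Psi]$. As $\eta_c^2=\ell^2/n^2$, we need $\cN\Psi$ to be smaller than $n$ by a power of $n$. We obtain this from the mass of the regularized Brown measure (cf.\ \cite{HS}). Sharp bulk bounds on the overlaps involved are proved in \cite{CEHS}, but are not needed.

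\begin{lemma}\label{lem:score}
Let $\tau=n^{-2/3}$ and $\varrho(z)=\langle S(\tau)S'(\tau)\rangle\ge0$. Then $\int_\C\varrho\,\dd^2z=\pi$. If $\Psi$ is $\Phi_c$ or an entry of $G(\eta_c)$, then $|\cN\Psi|\prec n^{5/6}(1+\varrho(z))^{1/2}$.
\end{lemma}

\begin{proof}
We have $\varrho=-\partial_{\bar z}\langle R(\tau)\rangle$, and $\langle R(\tau)\rangle=-1/z+\mathcal O(|z|^{-2})$ as $z\to\infty$ for fixed $X$. Stokes' theorem gives the integral.

Let $\mathbf p_k,\mathbf q_k$ be the left and right singular vectors of $Y$. The array $o_{kl}=|\mathbf p_k^*\mathbf q_l|^2$ is doubly stochastic, and
\[
n\varrho=\sum_{k,l}\frac{\tau^2o_{kl}}{(\lambda_k^2+\tau^2)(\lambda_l^2+\tau^2)} .
\]
Since $\Tr YR$ is real, $\cN\Phi_c=2\iota\Im(z\Tr R(\eta_c))$. The local law gives $\Im(z\Tr R(\tau))\prec1/\tau$. By the Cauchy--Schwarz inequality and \eqref{eq:entry},
\[
|\Tr R(\eta_c)-\Tr R(\tau)|\le\sum_k\frac{\tau^2\sqrt{o_{kk}}}{(\lambda_k^2+\tau^2)(\lambda_k^2+\eta_c^2)^{1/2}}\prec\tau\sqrt{n\varrho}\,\sqrt{n/\eta_c}\le n^{5/6}\sqrt\varrho .
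\]
This proves the claim for $\Phi_c$.

Next, $\cN H=E_-W=\frac12[E_-,H]+E_-Z$, so $\cN G=\frac12[E_-,G]-GE_-ZG$. By Lemma \ref{lem:word} with $\eta_*=\eta_c$, it suffices to note that
\[
\|NE_-ZN\|_2^2=2|z|^2\sum_{k,l}\frac{o_{kl}}{(\lambda_k^2+\eta_c^2)^{1/2}(\lambda_l^2+\eta_c^2)^{1/2}}\lesssim\frac{\Tr N^2}\tau+\frac{\tau^2n\varrho}{\eta_c^2}\prec n^{5/3}(1+\varrho).
\]
The two terms come from $\max(\lambda_k,\lambda_l)>\tau$ and $\max(\lambda_k,\lambda_l)\le\tau$, respectively.
\end{proof}

Put $h(z)=(1+\E\varrho(z))^{1/2}$, computed for $X=X_1$. Its $L^2(\Omega)$ norm is bounded in $n$.

\begin{prop}\label{prop:micro}
Let $(z_1,z_2)$ be separated and $\eta'\in[\eta_0,1]$, and put $\widehat R=R_1(\eta_0)-R_1(\eta_c)$. Let $j\in\{2,4\}$, and let $\Xi$ be a product of two entries of $G_2(\eta')$. For every site $e=(a,b)$,
\[
\big|\E\langle\widehat R\,R_j(\eta')^*\rangle\big|+\big|\E[\Xi\,\partial_e\widehat R_{ba}]\big|+\big|\E[\Xi\,\bar\partial_e\widehat R_{ba}]\big|\lesssim n^{-1/10}h(z_1).
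\]
\end{prop}

\begin{proof}
Treat $X_1$ and $X_2$ as separate arguments, even if they are equal as random variables. Brackets, $\cN$ and unprimed derivatives act on $X_1$, and primed derivatives act on $X_2$. By \eqref{eq:key} and the Leibniz rule, each of the three expectations is a sum of at most two terms $\pm(\eta_c^2-\eta_0^2)\E\{\Psi,U\}$. Here $\Psi$ is as in Lemma \ref{lem:score}, and $U$ is either $\langle G_1E_1G_jE_2\rangle$ or a product of at most four entries of $G_1$ and $G_2$. Since $n^{-1/6}\ell^5=n^{-7/60}$, it suffices to show that
\begin{equation}\label{eq:ward}
|\E\{\Psi,U\}|\prec n^{11/6}\ell^3h(z_1).
\end{equation}

We use Lemma \ref{lem:word} with $\eta_*=\eta_0$. Lowering $\eta_*$ from $\eta_c$ to $\eta_0$ multiplies a junction by at most $\eta_c/\eta_0\prec\ell$. By Proposition \ref{prop:two}, mixed junctions now satisfy $J^2\prec n\ell^3$. Thus $U$ and its derivatives are $\Op(\ell^3)$, while the derivatives of $\Psi$ are $\Op(1)$. Apply \eqref{eq:cum} to the factors $x_e,\bar x_e$ in $\cN\Psi$. The terms $U\partial_e\bar\partial_e\Psi$ cancel, and we obtain
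\begin{align}
n\E[U\cN\Psi]={}&\E\{\Psi,U\}+g_{13}\sum_e\E\big[\partial_e(U\partial_e\Psi)-\bar\partial_e(U\bar\partial_e\Psi)\big]\label{eq:ibp}\\
&+\sum_e\E\big[\partial_e\Psi\,(g_{12}\bar\partial'_e+g_{14}\partial'_e)U-\bar\partial_e\Psi\,(\bar g_{12}\partial'_e+\bar g_{14}\bar\partial'_e)U\big]+\Op(n^{3/2}\ell^3).\notag
\end{align}
The error collects the cumulants of order three and higher. By Lemma \ref{lem:score}, the left side obeys the bound in \eqref{eq:ward}. It remains to estimate the two sums.

First, $\sum_e\partial_e^2\Psi$ equals $-\Tr(E_2G_1E_1G_3)$ if $\Psi=\Phi_c$, and $2(G_1E_1G_3E_2G_1)_{\mu\nu}$ if $\Psi=(G_1)_{\mu\nu}$. Both have two mixed junctions and are $\Op(n\ell^3)$. The same holds for $\sum_e\bar\partial_e^2\Psi$.

The other terms are products of first derivatives. By \eqref{eq:N}, \eqref{eq:entry} and the bound on mixed junctions,
\[
\dd\Psi=\Tr(T\,\dd H_1),\qquad\dd U=\Tr(T_1\,\dd H_1)+\Tr(T_2\,\dd H_2),
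\]
where $T=N_1CN_1$ and $T_k=N_kC_kN_k$, with $\|C\|\prec1$ and $\|C_k\|\prec\ell^3$. Indeed, the gradients of $\Phi$, $G_{\mu\nu}$ and $\langle G_1AG_jB\rangle$ in $H_1$ are $G$, $-G\mathbf e_\nu\mathbf e_\mu^\tp G$ and $-n^{-1}G_1AG_jBG_1$. Those in $H_2$ have the same form, after a transposition if $j=4$.

Now $\partial_e\Psi=T_{b'a}$ and $\bar\partial_e\Psi=T_{ab'}$, and likewise for $U$. Each remaining sum over $e$ in \eqref{eq:ibp} is therefore of the form $\Tr(TE\widetilde TE')$, with $E,E'\in\{E_1,E_2\}$ and $\widetilde T\in\{T_1^\tp,T_2,T_2^\tp\}$. These three matrices have outer factors $N_3$, $N_2$ and $N_4$, so both junctions with $N_1$ are mixed. The trace is thus $\Op(n\ell^6)$, and \eqref{eq:ward} follows.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:remove} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:remove}]
Fix $\eta\in(0,1]$. Put $\phi=\Delta f/(4\pi)$, $F_z=\Phi_z^{(t)}(\eta_0)-\Phi_z^{(t)}(\eta)$ and $F=\int\phi(z)F_z\,\dd^2z$. By Lemmas \ref{lem:sub} and \ref{lem:var}, it suffices to control
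\[
\cQ(F,F)=\iint\phi(z)\phi(w)\cQ(F_z,F_w)\quad\text{and}\quad\cR(F,F)=\iint\phi(z)\phi(w)\cR(F_z,F_w).
\]

We have $F_z=-\int_{\eta_0}^\eta\Tr\Im G(\eta')\,\dd\eta'$. The averaged local law for $\eta'\ge1/n$, and \eqref{eq:entry} for $\eta'<1/n$, give $\Var F_z\prec1$. Also $\cR(F_z,F_z)\prec1$, and hence $\cQ(F_z,F_z)\prec1$ by Lemma \ref{lem:var}. By the Cauchy--Schwarz inequality, $\cQ(F_z,F_w)$ and $\cR(F_z,F_w)$ are $\Op(1)$ for all $z,w$. So the pairs that are not separated contribute $\Op(\|\phi\|_{L^2}^2\ell^{-1/160})=o(1)$.

For separated pairs, apply Proposition \ref{prop:micro} to each argument in turn. For $\cQ$ use \eqref{eq:Gamma}, and for $\cR$ use \eqref{eq:der} with $X_2=X_1$. This replaces $\eta_0$ by $\eta_c$ at the cost $\mathcal O(n^{-1/10}(h(z)+h(w)))$, which integrates to $o(1)$.

Now $\cQ$ is evaluated by \eqref{eq:Gamma2}. For $\cR$, the local law gives $\partial_e^2\Phi\prec\ell^{-1}$ and $\partial_e\bar\partial_e\Phi=v^2+\Op(\ell^{-1/2})$ at both $\eta_c$ and $\eta$ when $a\ne b$. The diagonal sites contribute $\Op(1/n)$. By Lemma \ref{lem:D} and dominated convergence, as $n\to\infty$,
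\begin{align*}
\cQ(F,F)&\to\iint\phi(z)\phi(w)\big[K^0_{tt}(0,0)-K^0_{tt}(0,\eta)-K^0_{tt}(\eta,0)+K^0_{tt}(\eta,\eta)\big]\dd^2z\,\dd^2w,\\
\cR(F,F)&\to\Big(\int\phi(z)\big(v_z(0)^2-v_z(\eta)^2\big)\dd^2z\Big)^2,
\end{align*}
where the arguments $z,w$ of $K^0_{tt}$ are suppressed. Both limits tend to zero as $\eta\downarrow0$, again by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By linearity and the Cram\'er--Wold device, it suffices to treat $\sum_t\cL_n^{(t)}(f_t)$ with real $f_1,f_2$. Lemma \ref{lem:D} gives $V_\eta\to V_0=\sum_{t,r}C_{tr}(f_t,f_r)$. Let $n\to\infty$ and then $\eta\downarrow0$. Theorems \ref{thm:remove} and \ref{thm:fixed} show that the characteristic function converges to $\xi\mapsto e^{-\xi^2V_0/2}$.
\end{proof}

\section{Central limit theorem for regularized determinants}\label{sec:fixed}

We prove Theorem \ref{thm:fixed}. Constants may now depend on $\eta$ and on a bound for the real parameter $\xi$. Put
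\[
\phi_t=\frac{\Delta f_t}{4\pi},\qquad F=\sum_t\int\phi_t(z)\Phi_z^{(t)}(\eta)\,\dd^2z,\qquad U=e^{\iota\xi(F-\E F)},\qquad\psi(\xi)=\E U .
\]
Then $\psi'=\iota\Cov(U,F)$, which we compute by \eqref{eq:cov}. All derivatives of $F$ at a site are bounded. Replacing $\delta_eU(\bX)\,\delta_eF(\bX^s)$ by its first-order part $\iota\xi U\dd_eF(\bX)[y]\,\dd_eF(\bX^s)[y]$ therefore costs $\Op(n^{-3/2})$ per site. This is enough for the $n$ diagonal sites.

At an off-diagonal site, \eqref{eq:der} and the local law give $\dd_eF=\Op(n^{-1/2})$ and $\dd_e^2F=q+\Op(n^{-1/2})$, where
\[
q[x,y]=2\sum_t\theta_t\Re\big(x^{(t)}\overline{y^{(t)}}\big),\qquad\theta_t=\int\phi_t(z)v_z(\eta)^2\dd^2z .
\]
Write $x,x^s$ for the entries of $\bX,\bX^s$ at $e$, and $q^\circ=\frac12(1-\E_y)q[y,y]$. Replacing $x$ by $y$ or by $0$ changes $F$ by $\Op(1/n)$. Hence $\delta_eU=\iota\xi U\delta_eF+\Op(n^{-2})$. By \eqref{eq:taylor}, the $e$th summand of \eqref{eq:cov} is
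\begin{equation}\label{eq:site}
\iota\xi\,\E\Big[U\big(\dd_eF(\bX)[y]+q^\circ-q[x,y]\big)\big(\dd_eF(\bX^s)[y]+q^\circ-q[x^s,y]\big)\Big]+\Op(n^{-5/2}).
\end{equation}
Let $\zeta=\E\,q[x,y]^2$, so that $\E\,q[x,y]q[x^s,y]=s\zeta$. Apart from the first-order part, the expectation in \eqref{eq:site} has three kinds of terms.
\begin{enumerate}[(i)]
\item \emph{Products of $\dd_eF$ and $q^\circ$.} Averaging over $y$ gives $\dd_eF[y_0]$, where $y_0=\E[q^\circ y]=\mathcal O(n^{-3/2})$ does not depend on $e$. Since $|\sum_{a\ne b}R_{ba}|\le2n\|R\|\lesssim n$, these terms sum to $\mathcal O(n^{-1/2})$.

\item \emph{Products of $\dd_eF$ and $q[\cdot,y]$.} Let a superscript $0$ mean that the entry at $e$ is set to zero. Then
\[
U\dd_eF(\bX)[y]=U^0\big((\dd_eF)^0[y]+q[x,y]\big)+\Op(n^{-3/2}),
\]
and the same holds with $\dd_eF(\bX^s)$ and $x^s$. The quantities marked $0$ are independent of the centered variables $x,x^s$. So each of the two terms equals $-s\zeta\psi+\Op(n^{-5/2})$.

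\item \emph{Terms without $\dd_eF$.} Replacing $U$ by $U^0$ shows that they add up to $(\E(q^\circ)^2+s\zeta)\psi+\Op(n^{-3})$.
\end{enumerate}
After summation over $e$ and integration over $s$, these terms give $n^2(\E(q^\circ)^2-\zeta/2)\psi+o(1)$. Moreover,
\[
n^2\big(\E(q^\circ)^2-\zeta/2\big)=\sum_{t,r}\theta_t\theta_r\big(\Cov(|\chi^{(t)}|^2,|\chi^{(r)}|^2)-|\gamma_{tr}|^2-|\rho_{tr}|^2\big)=\sum_{t,r}\theta_t\theta_r\kappa_{tr}.
\]

The first-order parts of all sites add up to $\iota\xi\int_0^1\E[U\Gamma_s(F,F)]\,\dd s$. For separated pairs $(z,w)$ we use \eqref{eq:Gamma2}, whose main term is deterministic. The other pairs contribute $o(1)$, by $\|R\|\le1/\eta$ and Lemma \ref{lem:D}. Thus
\[
\int_0^1\E[U\Gamma_s(F,F)]\,\dd s=\psi\sum_{t,r}\iint\phi_t(z)\phi_r(w)K^0_{tr}(z,w;\eta,\eta)\,\dd^2z\,\dd^2w+o(1).
\]
We conclude that $\psi'(\xi)=-\xi V_\eta\psi(\xi)+o(1)$, locally uniformly in $\xi$. Since $\psi(0)=1$, it follows that $\psi(\xi)\to e^{-\xi^2V_\eta/2}$. This proves Theorem \ref{thm:fixed}. \qed

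\end{document}
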